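# Modulo Sampling With a Folding Bit: The Exact Limit of Least-Squares Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter (ADC) can output one extra bit per sample to mark its folds. Bernardo, Shah, and Eldar unfold such data by least squares. With a modulo threshold of order $1/\mathrm{OF}$, where $\mathrm{OF}$ is the oversampling factor, they obtain a mean squared error (MSE) of order $\mathrm{OF}^{-3}$. We ask how far the threshold can be lowered before this decoder fails, and we answer the question for every nonconstant periodic bandlimited signal. The critical threshold has order $\mathrm{OF}^{-1-1/\gamma}$, where $\gamma$ is computed explicitly from the critical points of the signal. No other linear unfolding rule improves this order. The limiting MSE exponent, $3+2/\gamma$, always lies strictly between $3$ and $4$, and it equals $11/3$ for typical Gaussian signals. A guarantee for all signals at once behaves differently. On a window of $2D+1$ Nyquist intervals, at the original threshold and a fixed resolution, it requires $\mathrm{OF}$ of order $D/\ln D$, and this order suffices. Finally, adding one known tone to the input gives an MSE of order $\mathrm{OF}^{-5}$, up to logarithms, uniformly over all signals. No known additive signal gives this decoder a better exponent.

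**Index Terms.** Modulo ADC, folding information, dithered quantization, least squares, phase transition.

## I. Introduction

An ADC with a fixed number of bits must trade dynamic range against resolution. A modulo ADC eases this trade-off by folding its input into $[-\lambda,\lambda)$ before quantization [2], [3]. Lowering the threshold $\lambda$ refines the quantizer, provided that a recovery algorithm can still undo the folds.

Existing algorithms use higher-order differences [2], [4], prediction [3], [5], or the out-of-band spectrum [6]. The stability of the inverse problem is studied in [7]. Shah, Mulleti, and Eldar [8] added a bit that marks the samples at which folds occur. The fold heights are then estimated by least squares and rounded.

Bernardo, Shah, and Eldar [1] analyzed this decoder under $b$-bit dithered quantization. For peak amplitude $A$, they state that $\mathrm{OF}>3$ and $b>3$ guarantee unfolding at $\lambda=A/(\mathrm{OF}-2)$. Bernardo [9] later observed that the proof omits the noise at the unmarked samples. His corrected condition involves a matrix norm that depends on the fold pattern. Nair, Lehtomäki, and Atzeni [10] use signed fold flags with a one-bit quantizer. Each of these guarantees covers a dynamic range $A/\lambda$ that grows linearly in $\mathrm{OF}$.

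Linear growth looks like a natural limit, because beyond it almost every sample is marked. We show that the decoder keeps working well past this point. The few unmarked samples cluster at the critical points of the input, and the decoder extrapolates from these clusters. Our contributions are as follows.

1. For every nonconstant periodic bandlimited input, we locate the transition from success to failure up to a constant factor in $\lambda$. The converse covers every linear unfolding rule, including weighted least squares. We also determine the limiting MSE exponent.
2. At the threshold of [1], we determine up to constants when unfolding is reliable for all inputs. In particular, $\mathrm{OF}>3$ and $b>3$ do not suffice on long windows.
3. We show that a pilot tone makes the dynamic range quadratic in $\mathrm{OF}$, up to a logarithm, for all inputs. No pilot can do better with linear unfolding.

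Section II gives the model, and Section III states the guarantees. Section IV treats random signals and mixtures of weak and strong signals. Section V concludes. Proofs are in the appendices.

*Notation:* $\mathcal B_D$ is the space of real trigonometric polynomials of degree at most $D\ge1$. A nonzero $g\in\mathcal B_D$ has at most $2D$ zeros per period, counted with multiplicity, and satisfies Bernstein's inequality $\|g'\|_\infty\le D\|g\|_\infty$. We write $h=2\pi/N$, $t_n=nh$, $g[n]=g(t_n)$, and $\Delta x[n]=x[n]-x[n-1]$, with indices modulo $N$. The positive constants $c,C$ may change between occurrences.

## II. Modulo ADC Problem Setup and Recovery Method

### A. Modulo ADC System With 1-Bit Folding Information

The input is a nonconstant $f\in\mathcal B_D$ with $A=\|f\|_\infty$. It is sampled at $N>2D+1$ points, so that

$$\mathrm{OF}=\frac{N}{2D+1},\qquad \frac{2}{\mathrm{OF}}\le Dh\le\frac{\pi}{\mathrm{OF}}.$$

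Periodicity makes the absence of spectral leakage exact, whereas [1] assumes it approximately.

As in [1], the quantizer step is $2\sigma$, where $\sigma=\lambda/(2^b-2)$. The dither is i.i.d. and triangular on $[-2\sigma,2\sigma]$. The output is

$$y[n]=f[n]+z[n]+\epsilon[n],\qquad z[n]=-2\lambda\left\lfloor\frac{f[n]+\lambda}{2\lambda}\right\rfloor .$$

Here $\epsilon[n]$ is the dither plus a rounding error of size at most $\sigma$. These variables are independent and satisfy [11]

$$\mathbb E\,\epsilon[n]=0,\qquad \mathbb E\,\epsilon[n]^2=\sigma^2,\qquad |\epsilon[n]|\le3\sigma. \tag{1}$$

The folding bit marks a set $\mathcal S$ of indices that does not depend on the dither. We assume that $\mathcal S$ contains every $n$ with $\Delta z[n]\ne0$. We also assume that $n\in\mathcal S$ only if the input meets a level in $(2\mathbb Z+1)\lambda$ on $[t_{n-1},t_n]$. Thus a crossing that is reversed between two samples may be marked or not. The set of unmarked indices is $\mathcal T$.

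We measure the threshold by

$$\kappa=\frac{A}{\lambda\,\mathrm{OF}}.$$

The thresholds in [1] have $\kappa<1$.

### B. Signal Recovery

Let $\mathbf V$ consist of the rows $D<k<N-D$ of the unitary discrete Fourier transform matrix. Let $\mathbf V_{\mathcal S}$ consist of its columns in $\mathcal S$. The *least-squares rule* of [1], [8] uses $\mathbf W=\mathbf V_{\mathcal S}^\dagger\mathbf V$ and proceeds in three steps.

1. Round $\mathbf W\Delta y$ to $2\lambda\mathbb Z$ to obtain $\Delta\hat z$ on $\mathcal S$, and set $\Delta\hat z=0$ on $\mathcal T$.
2. Form $\hat z[0],\dots,\hat z[N-1]$ by summing from $z[0]$, which is taken as known.
3. Output $\hat f=\mathrm{LPF}\{y-\hat z\}$, where $\mathrm{LPF}$ is the orthogonal projection onto the samples of $\mathcal B_D$.

More generally, a *linear unfolding rule* uses any real matrix $\mathbf W$, independent of the dither, such that

$$\mathbf Wg=0\quad(g\in\mathcal B_D),\qquad \mathbf Wx=x_{\mathcal S}\quad(x\text{ supported on }\mathcal S). \tag{2}$$

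A rule *succeeds* if $\Delta\hat z=\Delta z$. If $\mathbf V_{\mathcal S}$ lacks full column rank, no matrix satisfies (2), and we count this as failure. For the least-squares rule, $P_{\rm fail}$ is the failure probability and

$$\mathrm{MSE}=\frac1N\,\mathbb E\sum_n(\hat f[n]-f[n])^2 .$$

## III. Recovery Guarantees and Computational Complexity

The least-squares rule fits a bandlimited function to $\Delta y$ on $\mathcal T$ and extrapolates it to $\mathcal S$. Its noise gain is controlled by

$$\Lambda=\sup_{0\ne g\in\mathcal B_D}\frac{\|g\|_\infty^2}{\sum_{n\in\mathcal T}g[n]^2}.$$

This is the maximum of an inverse Christoffel function, a standard quantity in least-squares approximation [12].

**Lemma 1.** *The matrix $\mathbf V_{\mathcal S}$ has full column rank if and only if $|\mathcal T|\ge2D+1$, or equivalently $\Lambda<\infty$. In that case,*

$$P_{\rm fail}\le14D\exp\!\Big(-\frac{4^b}{1152\Lambda}\Big)\qquad(b\ge4), \tag{3}$$

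$$P_{\rm fail}\le14D\exp\!\Big(-\frac{s^2}{288\Lambda}\Big)+\frac{Ns^4}{32}\qquad(b=3,\ 0<s\le2). \tag{4}$$

*For $b\ge3$ and an absolute constant $C$,*

$$\Big|\mathrm{MSE}-\frac{\sigma^2}{\mathrm{OF}}\Big|\le C\lambda^2N^2(1+N\Lambda)P_{\rm fail}. \tag{5}$$

*Proof:* See Appendix A.

### A. The Critical Threshold for a Fixed Signal

Let $\tau_1,\dots,\tau_J$ be the zeros of $f'$ in one period, with multiplicities $d_1,\dots,d_J$. Merge the lists

$$\frac1{d_j},\ \frac3{d_j},\ \frac5{d_j},\ \dots\qquad(1\le j\le J),$$

keeping repetitions. Define $\gamma$ as the $(2D+1)$-th smallest entry.

Exactly $\sum_jd_j\le2D$ entries are at most $2$. Since $J\ge2$, at least $2D+2$ entries are at most $2D+1$. Hence

$$2<\gamma\le2D+1.$$

We call $f$ *nondegenerate* if every $d_j=1$. If such an $f$ has $P$ local maxima, then $J=2P$ and

$$\gamma=2q+1,\qquad q=\lfloor D/P\rfloor. \tag{6}$$

**Theorem 1.** *Fix $D$ and a nonconstant $f\in\mathcal B_D$. For $b\ge4$ and $\kappa\ge1$, put*

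$$\theta=\frac{\min(\kappa,\mathrm{OF})^\gamma}{4^b\,\mathrm{OF}}.$$

*There are constants $c,C$, depending only on $f$ and $D$, with the following properties.*

*(a) If $\kappa\le c\,\mathrm{OF}$, then $\mathbf V_{\mathcal S}$ has full column rank, $\Lambda\le C\kappa^\gamma/\mathrm{OF}$, and*

$$1-14De^{-c/\theta}\ \le\ 1-P_{\rm fail}\ \le\ C\Big(\theta^{-1/2}+\sqrt{\kappa/\mathrm{OF}}\Big).$$

*(b) If $\theta\ge C$, every linear unfolding rule fails with probability at least $1/10$.*

*Proof:* See Appendix C.

For fixed $b$, the transition therefore occurs when $A/\lambda$ has order $\mathrm{OF}^{1+1/\gamma}$. Full column rank, the criterion used in [1], persists at least up to order $\mathrm{OF}^2$.

The idea is simplest for nondegenerate $f$. Each extremum is surrounded by about $\mathrm{OF}/\kappa$ unmarked samples, on an arc of width about $1/\kappa$. Such a cluster measures an $i$-th derivative with variance of order $\sigma^2\kappa^{2i+1}/\mathrm{OF}$. To determine $2D+1$ coefficients from $2P$ clusters, the decoder needs derivatives up to order $q$. Related hierarchies of scales are known for Vandermonde matrices with clustered nodes [13]. Here the signal creates the clusters, their sizes grow, and the converse must allow for cancellation in the differenced noise.

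**Corollary 1.** *Fix $f$, $D$, $b\ge4$, and $\beta\ge1$. Let $\lambda=A\,\mathrm{OF}^{-\beta}$ and $\mathrm{OF}\to\infty$. If $\beta<1+1/\gamma$, then*

$$\mathrm{MSE}=(1+o(1))\,\frac{A^2}{(2^b-2)^2}\,\mathrm{OF}^{-1-2\beta}.$$

*If $\beta>1+1/\gamma$, then for all large $\mathrm{OF}$ either $\mathbf V_{\mathcal S}$ is rank deficient or $\mathrm{MSE}\ge c/\mathrm{OF}$, with $c$ independent of $\mathrm{OF}$.*

*Proof:* See Appendix D.

Every MSE exponent below $3+2/\gamma$ is thus attained, and we call $3+2/\gamma$ the *limiting exponent*. Past the transition, the error is no better in order than that of a conventional ADC.

*Remark:* The sufficient condition in [9] is $b>3+\log_2(1+3M/4)$. For a single window, $M$ is the $\ell_\infty$ operator norm of $\mathbf V_{\mathcal S}^\dagger\mathbf V_{\mathcal T}$. Appendix C shows that $M$ has order exactly $\kappa^q$ for nondegenerate $f$ and $C\le\kappa\le c\,\mathrm{OF}$. In this range and at fixed $b$, that condition can certify only bounded $\kappa$. The gain in Theorem 1 comes from averaging the noise.

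### B. Guarantees for All Signals at the Original Threshold

The constants in Theorem 1 depend on the signal. The next result gives the cost of a uniform guarantee.

**Theorem 2.** *Let $b\ge4$, $\mathrm{OF}>3$, and $A/\mathrm{OF}\le\lambda<A$. The following hold with absolute constants.*

*(a) If $\mathrm{OF}\ge C$ and $D\le c\,\mathrm{OF}\,(b+\ln\mathrm{OF})$, then every nonconstant $f\in\mathcal B_D$ of amplitude $A$ satisfies*

$$P_{\rm fail}\le C\exp\!\big(-c\,2^b\sqrt{\mathrm{OF}}\big).$$

*(b) If $D\ge6\,\mathrm{OF}\,(b+\ln\mathrm{OF})$, there is an $f\in\mathcal B_D$ of amplitude $A$ for which every linear unfolding rule fails with probability at least $1/10$.*

*Proof:* See Appendix E.

For fixed $b$, the required $\mathrm{OF}$ has order $D/\ln D$. Taking $\mathrm{OF}=4$, $b=4$, $\lambda=A/2$, and $D=130$ contradicts, in the periodic model, the unfolding guarantee behind [1, Theorem 1].

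The signal in part (b) is special. It hovers around a folding level and creates $2D$ consecutive folds. The poor conditioning caused by consecutive missing samples is well known [14], [15]. Part (a) shows that no bandlimited signal creates a substantially worse fold pattern. Its proof uses a discrete argument in the spirit of the Logvinenko–Sereda theorem [16].

### C. Guarantees With a Pilot Tone

Theorem 1 suggests giving the input more extrema. We add a known pilot $p(t)$ before the modulo operator and subtract $p[n]$ from the output. The residue $z$ and the set $\mathcal S$ now belong to $f+p$. The decoder and Lemma 1 are otherwise unchanged. Using a sinusoid to force regularly spaced events goes back to sine-wave crossing sampling [17]. In this subsection, $A$ is any upper bound on $\|f\|_\infty$.

**Theorem 3.** *(a) Let $p(t)=\frac A4\cos 8Dt$ and $1\le\kappa\le\mathrm{OF}/3360$. For every $D$ and every $f\in\mathcal B_D$ with $\|f\|_\infty\le A$,*

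$$\Lambda\le2688\,\kappa/\mathrm{OF}.$$

*Consequently, there are absolute constants $C_0,C$ such that, for $b\ge4$ and $\mathrm{OF}\ge C_0\ln N$, the threshold $\lambda=C_0A\,\mathrm{OF}^{-2}\ln N$ gives*

$$\mathrm{MSE}\le C\,\frac{A^2\ln^2N}{4^b\,\mathrm{OF}^5}.$$

*(b) Let $p$ be any fixed pilot, of any amplitude or bandwidth. If $\lambda<A/(2\,\mathrm{OF}^2)$, then $\mathbf V_{\mathcal S}$ is rank deficient for some $f\in\mathcal B_D$ with $\|f\|_\infty\le A$.*

*Proof:* See Appendix F.

The pilot also reduces the oversampling needed for a uniform guarantee from order $D/\ln D$ to $\mathcal O(\ln D)$.

*Remark:* Three bits already permit a superlinear dynamic range. Fix $f$ and $D$, and put $s^4=\Lambda/\sqrt N$ in (4). Then $P_{\rm fail}\to0$ whenever $N\Lambda^2\to0$. For $\kappa\ge1$, this holds if $A/\lambda=o(\mathrm{OF}^{1+1/(2\gamma)})$ without the pilot, and if $A/\lambda=o(\mathrm{OF}^{3/2})$ with it.

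We now compare with decoders outside the class (2), to which our converses do not apply. Differences of order $k$ unfold without a folding bit, up to a global offset, when

$$(\pi/\mathrm{OF})^kA+2^k\|\epsilon\|_\infty<\lambda$$

[4, Theorem 1]. With the noise bound (1), this allows $k=2$ at $b=4$, which gives MSE exponent $5$. Corollary 1 therefore shows that the unmodified folding-bit decoder is asymptotically worse than second-order differences on every nonconstant signal. The pilot closes this gap in the exponent. At $b=3$, the same noise bound allows no $k\ge1$, while the preceding remark still applies. With more bits, higher orders give larger exponents, and prediction gives exponential accuracy for Gaussian inputs [3].

### D. Computational Complexity

The regression form in Appendix A has $2D+1$ unknowns and costs $\mathcal O(|\mathcal T|D^2+ND)$ operations. Forming $\mathbf V_{\mathcal S}^\dagger$ as in [1] costs $\mathcal O(N|\mathcal S|^2)$. This bound is cubic in $N$ when almost all samples are marked.

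## IV. Case Study: Random Signals, and Weak and Strong Signals

By (6), a nondegenerate signal has $\gamma=3$ exactly when it has more than $D/2$ local maxima. This is the typical case for a flat spectrum.

**Corollary 2.** *Let $f=\sum_{k=0}^D(\xi_k\cos kt+\eta_k\sin kt)$ have independent standard Gaussian coefficients. With probability at least $1-Ce^{-cD}$, for absolute $c,C$, we have $\gamma=3$. For each such $f$, the critical dynamic range has order $\mathrm{OF}^{4/3}$ and the limiting MSE exponent is $11/3$.*

Next, consider the weak and strong components of [1, Section IV].

**Corollary 3.** *Let $f=\alpha_1f_1+\alpha_2f_2$ with $f_1,f_2\in\mathcal B_D$. Suppose that $f_1$ is nondegenerate and has harmonics only in $[k_1,k_2]$, where $1\le k_1\le k_2\le D$. For all sufficiently small $|\alpha_2/\alpha_1|$,*

$$2\lfloor D/k_2\rfloor+1\le\gamma\le2\lfloor D/k_1\rfloor+1.$$

*Proofs:* See Appendix G.

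The error bound in [1] depends on the widths of the two bands. Corollary 3 shows that the attainable exponent also depends on their positions. The table uses a one-second window and the 90 Hz band edge of [1, Simulation 3]. The second component is assumed sufficiently weak.

| Setting | Exponent of $A/\lambda$ | MSE exponent |
|---|---|---|
| Threshold used in [1] | $1$ | $3$ |
| Strong tone at 20 Hz | $10/9$ | $29/9$ |
| Strong tone at 40 Hz | $6/5$ | $17/5$ |
| Strong nondegenerate component in 50–90 Hz | $4/3$ | $11/3$ |
| All inputs, with the pilot | $2$ | $5$ |

## V. Conclusion

We determined how far the modulo threshold can be lowered under least-squares unfolding with a folding bit. For a fixed signal, the limit is set by its critical points, and the resulting MSE always decays faster than $\mathrm{OF}^{-3}$. A guarantee for all signals needs an oversampling factor that grows with the window. One pilot tone makes this growth logarithmic and raises the MSE exponent to $5$.

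The analysis assumes periodic inputs and ideal folding. We have not optimized the constants or run simulations, so the results describe scaling at high oversampling.

## Appendix A: Proof of Lemma 1

The kernel of $\mathbf V$ consists of the sampled trigonometric polynomials of degree at most $D$. A nonzero such polynomial can vanish on $\mathcal T$ exactly when $|\mathcal T|\le2D$. This proves the rank statement.

Let $\Pi x\in\mathcal B_D$ be the least-squares fit to $x$ on $\mathcal T$. The norm $\|\mathbf V(x-x')\|_2$ is the distance from $x-x'$ to the kernel of $\mathbf V$. Minimizing over $x'$ supported on $\mathcal S$ gives

$$\mathbf V_{\mathcal S}^\dagger\mathbf Vx=(x-\Pi x)_{\mathcal S}. \tag{7}$$

Since $\Delta f\in\mathcal B_D$ and $\Delta z=0$ on $\mathcal T$, the estimate before rounding is $\Delta z+\Delta\epsilon-e$, where $e=\Pi\Delta\epsilon$.

Let $k_t\in\mathcal B_D$ represent evaluation at $t$ in the inner product of $\ell_2(\mathcal T)$. Then

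$$e(t)=\sum_{m\in\mathcal T}k_t[m]\,\Delta\epsilon[m],\qquad \sum_{m\in\mathcal T}k_t[m]^2\le\Lambda. \tag{8}$$

The coefficients of the independent variables $\epsilon[m]$ in this sum have squared norm at most $4\Lambda$. Hoeffding's inequality gives

$$\Pr\{|e(t)|\ge s\sigma/2\}\le2e^{-s^2/(288\Lambda)}.$$

By Bernstein's inequality, $\|e\|_\infty$ is at most twice the maximum of $|e|$ on $7D$ equally spaced points. Hence

$$\Pr\{\|e\|_\infty\ge s\sigma\}\le14De^{-s^2/(288\Lambda)}. \tag{9}$$

For $b\ge4$, we have $|\Delta\epsilon|\le6\sigma$ and $\lambda-6\sigma\ge2^{b-1}\sigma$. Taking $s=2^{b-1}$ proves (3).

For $b=3$, we have $\lambda=6\sigma$. The event $|\Delta\epsilon[n]|\ge(6-s)\sigma$ forces two dither values to lie within $s\sigma$ of opposite ends of their range. Its probability is at most $2(s^2/8)^2$. A union bound and (9) prove (4).

Put $u=\epsilon+z-\hat z$, so that $\hat f-f=\mathrm{LPF}\{u\}$. For $1\le n<N$, write $\Delta u[n]=e[n]+\rho[n]$. On $\mathcal S$, rounding gives $|\rho[n]|\le\lambda$. On $\mathcal T$, $\rho$ is the least-squares residual of $\Delta\epsilon$, so its squared norm there is at most $|\mathcal T|\lambda^2$. Therefore

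$$\Big|u[n]-\sum_{m=1}^ne[m]\Big|\le2N\lambda\qquad(0\le n<N). \tag{10}$$

Also, $\|e\|_\infty^2\le\Lambda N\lambda^2$ by (8). Thus $\|u\|_\infty^2\le C\lambda^2N^2(1+N\Lambda)$ always, and $u=\epsilon$ on success. Since $N^{-1}\mathbb E\|\mathrm{LPF}\{\epsilon\}\|_2^2=\sigma^2/\mathrm{OF}$, (5) follows. ∎

## Appendix B: Two Auxiliary Lemmas

**Lemma 2.** *Consider an arc of $m$ consecutive sampling intervals. Suppose that, on this arc, the derivative of the input has at most $\nu$ zeros and magnitude at most $\lambda/(2h)$. Then at least $m/2-2(\nu+1)$ of these intervals are unmarked.*

*Proof:* The arc has at most $\nu+1$ strictly monotone pieces, and its total variation is at most $m\lambda/2$. The input therefore meets a level at most $m/4+\nu+1$ times. Each meeting marks at most two intervals. ∎

**Lemma 3.** *Let $g\in\mathcal B_D$ and $n_*-1,n_*\in\mathcal S$. Define*

$$v[n]=0\quad(n\in\mathcal S),\qquad v[n]=v[n-1]+g[n]\quad(n\in\mathcal T).$$

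*For a linear unfolding rule, let $a$ be row $n_*$ of $\mathbf W\Delta$. The error before rounding at $n_*$ is $X=\langle a,\epsilon\rangle$, and*

$$\|a\|_2\|v\|_2\ge|g[n_*]|,\qquad \Pr\{|X|>\sigma\|a\|_2/5\}\ge\tfrac1{10}.$$

*In particular, the rule fails with probability at least $1/10$ if $\|a\|_2\ge5\cdot2^b$.*

*Proof:* The formula for $X$ follows from (2). The vector $\Delta v-g$ is supported on $\mathcal S$, and $\Delta v[n_*]=0$. Hence (2) gives $\langle a,v\rangle=-g[n_*]$, which proves the first inequality. If $x$ is the indicator of index $n_*-1$, then $\Delta x$ is supported on $\mathcal S$ and $\langle a,x\rangle=-1$, so $a\ne0$.

By (1), $\mathbb E\epsilon[n]^4\le9\sigma^4$, and so $\mathbb EX^4\le9(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\{X^2>\mathbb EX^2/25\}\ge(24/25)^2/9>1/10.$$

Finally, $2^b\sigma>\lambda$. ∎

## Appendix C: Proof of Theorem 1

Constants here depend on $f$ and $D$. Thus $N$ is comparable to $\mathrm{OF}$, and $\lambda/h$ is a constant multiple of $1/\kappa$. Put

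$$\bar\kappa=\min(\kappa,\mathrm{OF}),\qquad w_j=\bar\kappa^{-1/d_j}\in[1/\bar\kappa,1].$$

**Step 1: Upper bound on $\Lambda$.** Let $\kappa\le c\,\mathrm{OF}$. For a small constant $c_1\le1$, we have $|f'|\le\lambda/(2h)$ on the arc $|t-\tau_j|\le c_1w_j$. If $c$ is small, $Nw_j$ is large. Lemma 2 with $\nu=2D$ then gives at least $c_2Nw_j$ unmarked samples on this arc.

For $g\in\mathcal B_D$, put $E=\sum_{\mathcal T}g[n]^2$ and write

$$g(\tau_j+t)=\cos^{2D}(t/2)\sum_{i=0}^{2D}p_{ji}\tan^i(t/2).$$

At least half of the unmarked samples on the arc satisfy $g[n]^2\le CE/(Nw_j)$. Among them, choose $2D+1$ whose times are separated by at least a constant multiple of $w_j$. Lagrange interpolation in the variable $\tan(t/2)/w_j$ gives

$$Nw_j^{2i+1}p_{ji}^2\le CE\qquad(0\le i\le2D). \tag{11}$$

Consider the coefficients $p_{ji}$ with $(2i+1)/d_j\le\gamma$. If they all vanish, then $g$ has at least $2D+1$ zeros with multiplicity, so $g=0$. Their maximum modulus is therefore a norm on $\mathcal B_D$, and it does not depend on $N$ or $\lambda$. Equivalence of norms and (11) give

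$$\Lambda\le C\kappa^\gamma/N.$$

Lemma 1 now yields full rank and the lower bound on the success probability.

**Step 2: Location of the unmarked samples.** In Steps 2 and 3, we assume only that $\bar\kappa\ge\kappa_0$, for a large constant $\kappa_0$.

If $n\in\mathcal T$, then $|\Delta f[n]|<2\lambda$. Hence $|f'|\le C/\bar\kappa$ somewhere on $[t_{n-1},t_n]$. Since $h\le Cw_j$, this interval lies in one of the arcs

$$U_j=\{t:|t-\tau_j|\le C_1w_j\}.$$

For large $\kappa_0$, these arcs are disjoint, and $|f'(t)|$ is comparable to $|t-\tau_j|^{d_j}$ on $U_j$.

Consider a run $n_1<n\le n_2$ of consecutive unmarked indices. Its sampling intervals lie in a single $U_j$. The values $f[n_1],\dots,f[n_2]$ lie in one interval of length $2\lambda$, and $f$ is monotone on each side of $\tau_j$. A sampling interval containing $\tau_j$ has variation at most $Ch^2$. Consequently,

$$\int_{t_{n_1}}^{t_{n_2}}|f'|\,dt\le4\lambda+Ch^2\le\frac{C}{N\bar\kappa}.$$

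On any interval, the maximum of $|t-\tau_j|^{d_j}$ is at most $C$ times its average. It follows that

$$\sum_{n_1<n\le n_2}|t_n-\tau_j|^{d_j}\le C/\bar\kappa=Cw_j^{d_j}. \tag{12}$$

**Step 3: A test polynomial.** Let $r_j$ be the number of integers $i\ge0$ with $(2i+1)/d_j<\gamma$. By the definition of $\gamma$, and because $\gamma>2$,

$$\sum_jr_j\le2D,\qquad \frac{2r_j+1}{d_j}\ge\gamma,\qquad r_j\ge d_j.$$

A dimension count gives a fixed $g\in\mathcal B_D$ with $\|g\|_\infty=1$ that vanishes to order at least $r_j$ at each $\tau_j$. On $U_j$,

$$|g(t)|\le Cw_j^{r_j-d_j}|t-\tau_j|^{d_j}.$$

By (12), the sequence $v$ of Lemma 3 satisfies $|v[n]|\le Cw_j^{r_j}$ for $t_n\in U_j$. It vanishes elsewhere. Each $U_j$ contains at most $CNw_j$ samples, so

$$\|v\|_2^2\le C\sum_jNw_j^{2r_j+1}\le CN\bar\kappa^{-\gamma}.$$

Choose $n_*$ nearest to a maximizer of $|g|$. This maximizer is none of the $\tau_j$. For large $\kappa_0$, we therefore have $|g[n_*]|\ge1/2$ and $n_*-1,n_*\in\mathcal S$. For every linear rule, Lemma 3 gives

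$$\|a\|_2^2\ge c\,\bar\kappa^\gamma/N\ge c\,4^b\theta. \tag{13}$$

A sufficiently large $\theta$ forces both $\bar\kappa\ge\kappa_0$ and $\|a\|_2\ge5\cdot2^b$. This proves (b).

**Step 4: Upper bound on the success probability.** If $\kappa<\kappa_0$, then $\theta$ is bounded, and the claimed bound holds after enlarging $C$. So let $\kappa_0\le\kappa\le c\,\mathrm{OF}$.

By Step 2 and (11), every $k\in\mathcal B_D$ satisfies

$$\max_{n\in\mathcal T}k[n]^2\le C\frac{\kappa}{N}\sum_{n\in\mathcal T}k[n]^2.$$

Apply this to the kernel in (8) at $t=t_{n_*}$. For the least-squares rule, we obtain

$$\|a\|_\infty\le1+C\sqrt{\kappa\Lambda/N}.$$

The Berry–Esseen theorem for independent summands, together with (1), gives

$$\Pr\{|X|\le\lambda\}\le C\,\frac{2^b+\|a\|_\infty}{\|a\|_2}\le C\Big(\theta^{-1/2}+\sqrt{\kappa/N}\Big).$$

The last step uses (13) and $\Lambda\le C\kappa^\gamma/N$. Success requires $|X|\le\lambda$, so (a) follows. ∎

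**The norm $M$.** Let $f$ be nondegenerate and $\kappa_0\le\kappa\le c\,\mathrm{OF}$. Then $r_j=q$ and $|\mathcal T|\le CN/\kappa$. By (7) and (8),

$$M\le\sqrt{|\mathcal T|\Lambda}\le C\kappa^q.$$

The polynomial of Step 3 has magnitude at most $C\kappa^{-q}$ on $\mathcal T$. The fit $\Pi$ reproduces it, and $|g[n_*]|\ge1/2$. Hence $M\ge c\kappa^q$.

## Appendix D: Proof of Corollary 1

If $\beta<1+1/\gamma$, then $\theta$ decays as a power of $N$. By Theorem 1(a), $P_{\rm fail}$ decays faster than every power of $N$. Equation (5) proves the first claim.

For the second claim, consider the linear map that sends $e\in\mathcal B_D$ to the projection of $t\mapsto\int_0^te$ onto $\mathcal B_D$ in $L^2[0,2\pi]$. Write $\int_0^te=e_0t+Q(t)$, with $Q\in\mathcal B_D$ and $Q(0)=0$. The projection is

$$e_0\Big(\pi-2\sum_{k=1}^D\frac{\sin kt}{k}\Big)+Q(t).$$

If it vanishes, evaluation at $0$ gives $e_0=0$, and then $Q=0$. The map is therefore injective, and so bounded below. The corresponding Riemann sums converge uniformly over $\|e\|_\infty\le1$. With (10), this gives, for large $N$,

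$$N^{-1/2}\|\mathrm{LPF}\{u\}\|_2\ge cN\|e\|_\infty-2N\lambda.$$

Suppose that the least-squares rule is defined and that $\|a\|_2\to\infty$ in Lemma 3. With probability at least $1/10$, we have $\|e\|_\infty\ge\sigma\|a\|_2/5-6\sigma$. Since $b$ is fixed,

$$\mathrm{MSE}\ge cN^2\lambda^2\|a\|_2^2. \tag{14}$$

If $1+1/\gamma<\beta\le2$, then (13) gives $\|a\|_2^2\ge c\kappa^\gamma/N\to\infty$. Hence $\mathrm{MSE}\ge c\kappa^{\gamma-2}/N\ge c/N$.

If $\beta>2$, apply Lemma 3 to $g(t)=f(t)-f(t-h)$, with $n_*$ nearest to a maximizer of $|f'|$. For large $N$, both $n_*-1$ and $n_*$ are marked, and $|g[n_*]|\ge c/N$. The sums defining $v$ telescope, so $|v[n]|<2\lambda$. Thus $\|a\|_2\ge c/(\lambda N^{3/2})\to\infty$, and (14) again gives $\mathrm{MSE}\ge c/N$. ∎

## Appendix E: Proof of Theorem 2

Write $R=\mathrm{OF}$. All constants in this appendix are absolute.

**Part (a).** Assume $R\ge40000$, and measure time in samples. In these units, each derivative costs a factor of at most $\pi/R$ in Bernstein's inequality. Since $A\le\lambda R$, we have $|f''|\le\pi^2\lambda/R$.

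Consider a block of length $10R$. By the mean value theorem, its middle part of length $8R$ contains a point with $|f'|\le\lambda/4$. Within distance $R/40$ of that point, $|f'|\le\lambda/2$. If this short arc contains $\nu$ zeros of $f'$, Lemma 2 gives at least

$$R/40-3-2\nu\ge R/50-2\nu$$

unmarked samples on it.

Let $g\in\mathcal B_D$ satisfy $|g(x_0)|=\|g\|_\infty=1$. Starting at $x_0$, take $B=\lceil400D/R\rceil$ consecutive blocks, of total length $L=10RB$. If $B\ge2$, then $L\le8000D\le N$. If $B=1$, there is only one short arc, and it is shorter than a period. In both cases the short arcs do not overlap modulo $N$, so together they contain at most $2D$ zeros of $f'$. The number of distinct unmarked samples on them is at least

$$BR/50-4D\ge BR/100.$$

Let $\mu$ be a median of $|g|$ on these samples. Among those with $|g|\le\mu$, choose $\ell=200B$ with spacing at least $s=\lfloor R/40000\rfloor$. Interpolate $g$ at these points by an algebraic polynomial of degree less than $\ell$. The remainder at $x_0$ is at most

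$$\frac{(\pi L/R)^\ell}{\ell!}\le\Big(\frac{10\pi eB}{\ell}\Big)^\ell\le\frac12.$$

The absolute values of the Lagrange weights at $x_0$ sum to at most

$$\sum_{i=1}^{\ell}\frac{(L/s)^{\ell-1}}{(i-1)!(\ell-i)!}=\frac{(2L/s)^{\ell-1}}{(\ell-1)!}\le e^{2L/s}\le e^{CB}.$$

Hence $\mu\ge e^{-CB}/2$. At least $BR/200$ unmarked samples have $|g|\ge\mu$, so

$$\Lambda\le Ce^{CD/R}/R.$$

If $D\le cR(b+\ln R)$ with $c$ small, then $e^{CD/R}\le2^b\sqrt R$. Equation (3) gives $P_{\rm fail}\le14D\exp(-c2^b\sqrt R)$. The factor $D$ is at most a fixed power of $2^b\sqrt R$ and can be absorbed.

**Part (b).** Define

$$\psi(t)=\prod_{j=1}^{2D}\sin\frac{t-t_j+h/2}{2}\in\mathcal B_D.$$

Its samples $\psi[0],\dots,\psi[2D]$ alternate in sign. Since $\lambda<A$, there is a $\xi>0$ for which $f=\lambda+\xi\psi$ has amplitude $A$. For this signal, $\{1,\dots,2D\}\subseteq\mathcal S$.

Let $\alpha=Dh$, let $T_{2D}$ be the Chebyshev polynomial of degree $2D$, and put

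$$g(t)=T_{2D}\!\left(\frac{\cos((t-t_D)/2)}{\cos(\alpha/2)}\right)\in\mathcal B_D.$$

Every unmarked sample has circular distance at least $\alpha$ from $t_D$. Therefore $|g|\le1$ on $\mathcal T$, and $\|v\|_2\le N^{3/2}$ in Lemma 3. Since $\operatorname{arcosh}(\sec x)\ge x$ on $[0,\pi/2)$,

$$g[D]\ge\cosh(D\alpha)\ge\tfrac12e^{2D/R}.$$

Apply Lemma 3 with $n_*=D$. Put $x=D/R$, so that $N\le3R^2x$. Using $x\le e^x$, we obtain

$$\|a\|_2\ge\frac{e^{2x}}{2(3R^2x)^{3/2}}\ge\frac{e^{x/2}}{11R^3}\ge\frac{e^{3b}}{11}\ge5\cdot2^b.$$

Lemma 3 completes the proof. ∎

## Appendix F: Proof of Theorem 3

**Part (a).** Write $R=\mathrm{OF}$ and $\phi=f+p$. Then

$$\phi'=f'-2AD\sin8Dt,\qquad |f'|\le AD,\qquad |\phi''|\le17AD^2.$$

The sign of $\phi'$ alternates at the extrema of $\sin8Dt$. Hence every point is within $\pi/(8D)$ of a zero of $\phi'$.

Let $g\in\mathcal B_D$ satisfy $|g(t_*)|=\|g\|_\infty=1$, and choose such a zero $\tau$ near $t_*$. Put $w=\lambda/(34AD^2h)$. Since $\kappa\ge1$, we have $\lambda\le ADh/2$, and so $w\le1/(68D)$. On the arc $|t-\tau|\le w$,

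$$|\phi'|\le\lambda/(2h)\le AD/4.$$

This forces $|\sin8Dt|\le5/8$, and therefore $|p''|>AD^2\ge|f''|$. Thus $\phi'$ has only one zero on the arc.

The arc contains at least $2w/h-2\ge R/(17\pi^2\kappa)-2$ sampling intervals. By Lemma 2, the number of unmarked ones is at least

$$\frac{R}{336\kappa}-5\ge\frac{R}{672\kappa}.$$

The whole arc lies within $1/(2D)$ of $t_*$, so $|g|\ge1/2$ on it. This proves $\Lambda\le2688\kappa/R$.

The stated threshold has $\kappa=R/(C_0\ln N)$. For large $C_0$, we get $\Lambda\le1$, and (3) gives $P_{\rm fail}\le14DN^{-4^b}$. Equation (5) then yields $\mathrm{MSE}\le C\sigma^2/R$, which is the claimed bound.

**Part (b).** Let $f=\xi\cos Dt+\eta\sin Dt$, with $(\xi,\eta)$ uniform on the disk of radius $A$. Each $\Delta f[n]$ equals $2\sin(Dh/2)$ times a variable whose density is at most $2/(\pi A)$. Moreover, $2\sin(Dh/2)\ge4/(\pi R)$.

An unmarked index requires $|\Delta f[n]+\Delta p[n]|<2\lambda$. This event has probability at most $2\lambda R/A=2/\kappa$. The hypothesis says that $\kappa>2R$, so

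$$\mathbb E|\mathcal T|\le2N/\kappa<2D+1.$$

Some $f$ therefore has $|\mathcal T|\le2D$, and Lemma 1 applies. ∎

## Appendix G: Proofs of Corollaries 2 and 3

**Corollary 2.** For each $t$, the equations $f'(t)=f''(t)=0$ define a subspace of codimension two in the coefficients. The union of this smooth one-parameter family has measure zero. Hence $f$ is almost surely nondegenerate.

Put $m=2D+1$ and

$$X_i=\frac{f'(2\pi i/m)}{(\sum_{k=1}^Dk^2)^{1/2}},\qquad i\in\mathbb Z/m\mathbb Z.$$

These are standard Gaussian variables. By discrete orthogonality, the linear map from the coefficients to $(X_i)$ has squared operator norm $3D/(D+1)\le3$. As $D\to\infty$, the correlation of neighbors tends to

$$3\int_0^1x^2\cos\pi x\,dx=-6/\pi^2.$$

At this correlation, the probability of opposite signs is $\pi^{-1}\arccos(-6/\pi^2)>0.7$.

We can therefore fix a Lipschitz function $\chi$ with $0\le\chi(x,x')\le\mathbf 1_{\{xx'<0\}}$ and $\mathbb E\chi(X_i,X_{i+1})\ge0.6$ for all large $D$. The sum $\sum_i\chi(X_i,X_{i+1})$ is $C\sqrt m$-Lipschitz in the coefficients. By Gaussian concentration, it exceeds $m/2$ with probability at least $1-e^{-cm}$.

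Each sign change gives a zero of $f'$. On this event, $2P>m/2>D$, and (6) gives $\gamma=3$. Small values of $D$ are covered by the constant $C$. ∎

**Corollary 3.** The Sturm–Hurwitz theorem states that a nonzero real trigonometric polynomial with no harmonics below $k_1$ has at least $2k_1$ sign changes per period (see [18]). Thus $f_1'$ has between $2k_1$ and $2k_2$ zeros, all simple. Their number and simplicity persist under a sufficiently small perturbation. Hence $f$ is nondegenerate with $k_1\le P\le k_2$, and (6) applies. ∎
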